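# No Fixed Embedding Size Can Replace a Learnable Late-Interaction Scorer

Claude

*Autonomous unpublished manuscript*

## Abstract

Late-interaction models score a query and a document from the dot products between their token embeddings. ColBERT combines these by a fixed sum-max rule, while LITE learns the combination. We ask whether a learned scorer does anything that more tokens, wider tokens or better encoders could not, and prove that it does whenever the embedding size is bounded independently of the corpus. The minimum of two five-dimensional dot products is a tiny LITE model. It defines a relevance rule that ColBERT of any fixed size misranks on some finite corpus, whatever its encoders and numerical precision.

More generally, for Boolean rules over $k$ bilinear tests, we determine exactly which rules ColBERT can rank with given token counts. We also determine, up to a constant factor, how many ReLU units a learned scorer needs. With skip connections, the conjunction needs exactly $k-1$ units and almost all rules need $2^{\Omega(k)}$, however large the bound on the embeddings. The lower bounds follow from a Ramsey-type theorem: every bounded-rank matrix indexed by a rich enough family of points and lines is approximately a monomial on a copy of any prescribed configuration. The proof uses compactness and gives no explicit bound on the size of the hard corpora.

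## 1 Introduction

Neural rankers divide their work between *encoders*, which process the query and the document separately, and a *scorer*, which combines the results. In a dual encoder (DE) the scorer is one dot product. In ColBERT (Khattab and Zaharia, 2020) it is a sum of maxima over a token similarity matrix. In LITE (Ji et al., 2024) it is a small trained network applied to that matrix.

Ji et al. found that LITE can be more accurate than ColBERT while storing fewer document tokens. They proved that LITE is a universal approximator and that a DE of small dimension is not. They proved no lower bound for ColBERT with positional encodings, and left its universality open.

Behind that question lies a more basic one: can scorer complexity be traded for embedding size? If every fixed learned scorer could be imitated by sum-max on some larger embeddings, then learning the scorer would only be a form of compression. Ruling this out is difficult, because the larger embeddings may be arbitrary functions of their inputs.

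**Contributions.** We show that no such trade exists when the embedding size may be any constant independent of the corpus.

First, a LITE model with two query tokens and one document token, all of dimension five, ranks a rule that no fixed-size ColBERT ranks on all corpora. Each ColBERT size also has a positive lower bound on its approximation error for this one score. This answers the question of Ji et al. negatively (Theorem 3.1).

Second, we classify the Boolean rules over $k$ bilinear tests. ColBERT with $L_1$ query tokens and $L_2$ document tokens ranks a nonconstant rule in bounded dimension exactly when its irrelevant patterns form an affine subspace over $\mathbb F_2$ of codimension at most $L_1(L_2-1)+1$ (Theorem 3.2). For ReLU scorers on these rules, arbitrary encoders of bounded size are worth one layer of parity gates, up to a constant factor in the number of units. Moreover, each additional unit strictly increases what can be ranked (Theorem 3.3).

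The lower bounds come from a structure theorem for arbitrary matrices of bounded rank (Theorems 3.4 and 3.5).

## 2 Background

### 2.1 Late-interaction scorers

Encoders map a query $q$ to tokens $\mathbf q_1,\dots,\mathbf q_{L_1}\in\mathbb R^P$ and a document $d$ to tokens $\mathbf d_1,\dots,\mathbf d_{L_2}\in\mathbb R^P$. We call $(P,L_1,L_2)$ the *embedding size*. The encoders are arbitrary functions, so they include Transformers with positional encodings. The similarity matrix has entries $S_{ij}=\langle\mathbf q_i,\mathbf d_j\rangle$.

ColBERT outputs $\sum_i\max_jS_{ij}$, and a DE is the case $L_1=L_2=1$. A *ReLU scorer with $n$ units* computes
$$
h_j=\sigma\Big(g_j(S)+\sum_{i<j}w_{ji}h_i\Big)\quad(j\le n),\qquad s=g_{n+1}(S)+\sum_{i\le n}w_{n+1,i}h_i, \tag{1}
$$
where $\sigma(a)=\max(a,0)$ and the $g_j$ are affine. This allows any depth and skip connections. It covers both classes analyzed by Ji et al. *Flattened LITE* applies a two-layer network to $S$. *Separable LITE* applies one two-layer network to each row and another to the resulting column.

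### 2.2 Known expressivity results

A DE is universal if its dimension may grow with the required accuracy (Menon et al., 2022), while a fixed dimension restricts its rankings (Weller et al., 2025). Jayaram (2026) and Jayaram et al. (2026) bound the DE dimension needed to approximate sum-max scores. Agarwal et al. (2026) separate DE from ColBERT exponentially for ranking, and we use their ranking criterion. In all these separations the weaker model is a DE.

The least DE dimension needed to rank a relevance matrix is, up to one, its *sign-rank*. Hatami et al. (2022) asked whether intersections of matrices of bounded sign-rank have bounded sign-rank. The closest result to ours is by Bun and Juvekar (2026), who show that intersecting two halfspace matrices in dimension $p$ can give sign-rank $2^{\Omega(p)}$. They leave open whether the sign-rank is bounded for fixed $p$.

### 2.3 Limitations of existing lower bounds

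Counting sign patterns (Warren, 1968) shows that each ColBERT size fails on some target, but the target becomes more complicated as the size grows. Counting therefore cannot separate one fixed LITE model from all sizes.

Sign-rank bounds concern a single low-rank matrix with prescribed signs. A late-interaction model makes many internal comparisons, and the task does not prescribe their outcomes. The DE case of Theorem 3.1 says that an intersection of two matrices of sign-rank three can have unbounded sign-rank. The ColBERT case requires more: this intersection is not even a union of boundedly many matrices of bounded sign-rank.

For polynomial encoders the obstruction is classical. It goes back to Minsky and Papert (1969), and appears in the theory of fans in real algebraic geometry (Andradas et al., 1996). We show that it persists for arbitrary encoders on finite sets.

## 3 Scorers versus embeddings

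For $x,y\in\mathbb R^2$, let
$$
t(x,y)=x_1y_1+x_2+y_2 .
$$
A query $q=(x^1,\dots,x^k)$ and a document $d=(y^1,\dots,y^k)$, both in $[-1,1]^{2k}$, are compared on $k$ *aspects* $t_i=t(x^i,y^i)$. Each $t_i$ is the dot product of a query token with the single document token $(d,1)\in\mathbb R^{2k+1}$. The *pattern* of the pair is $z=(\operatorname{sgn}t_1,\dots,\operatorname{sgn}t_k)$.

A *corpus* consists of finitely many queries and documents such that no $t_i$ vanishes. A *rule* $\varphi:\{\pm1\}^k\to\{0,1\}$ declares $d$ relevant to $q$ when $\varphi(z)=1$. The rule $\mathrm{AND}_k$ accepts only $\mathbf 1=(1,\dots,1)$. A score *ranks* $\varphi$ on a corpus if, for each query, every relevant document scores strictly above every irrelevant one.

A family of scorers *realizes* $\varphi$ if there is one embedding size at which it ranks $\varphi$ on every corpus. The embeddings and weights may depend on the corpus. A *parity* is a function $\chi(z)=\prod_{i\in I}z_i$, with $I$ possibly empty. We identify $\{\pm1\}^k$ with $\mathbb F_2^k$.

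Separable LITE realizes every rule with embedding size $(2k+1,k,1)$. To see this, scale the query tokens so that all similarities have magnitude at least one. Let the row network clip to $[-1,1]$, which yields $z$. Let the column network output $\sum_{w:\varphi(w)=1}\sigma(\langle w,z\rangle-k+1)$.

### 3.1 Non-universality of ColBERT

Let $k=2$ and
$$
s^*=\min(t_1,t_2)=t_1-\sigma(t_1-t_2).
$$
This score has embedding size $(5,2,1)$, belongs to both LITE classes, and ranks $\mathrm{AND}_2$ on every corpus.

**Theorem 3.1 (One unit versus every ColBERT size).** *For every $(P,L_1,L_2)$, the following hold.*

*(a) There is a corpus on which no ColBERT model of this size ranks $\mathrm{AND}_2$.*

*(b) There is $c=c(P,L_1,L_2)>0$ such that every ColBERT score $s$ of this size with measurable encoders satisfies*
$$
\mathbb E\,(s(q,d)-s^*(q,d))^2\ge c,\qquad
\Pr\big[s^*(q,d)>0>s^*(q,d'),\ s(q,d)\le s(q,d')\big]\ge c,
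$$
*where $q,d,d'$ are independent and uniform on $[-1,1]^4$.*

In the setting of Ji et al., the encoder inputs and outputs have the fixed shapes $P\times L_1$ and $P\times L_2$. If $P,L_1,L_2\ge2$, apply $s^*$ to four coordinates of each input and multiply by a continuous cutoff equal to one on the cube. By (b) and Fubini's theorem, ColBERT cannot approximate this function arbitrarily well. Neither positional encodings nor any fixed enlargement of its output changes this.

### 3.2 What sum-max can rank

**Theorem 3.2 (Classification for ColBERT).** *Let $\varphi$ be nonconstant. ColBERT with $L_1$ query tokens and $L_2$ document tokens realizes $\varphi$, for some token dimension $P$, if and only if $\varphi^{-1}(0)$ is an affine subspace of codimension at most $L_1(L_2-1)+1$.*

For example, the disjunction of $k$ aspects is realized exactly when $L_1(L_2-1)\ge k-1$. So no fixed token dimension makes up for missing tokens.

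### 3.3 What ReLU scorers can rank

Let $\operatorname{units}(\varphi)$ be the least $n$ such that ReLU scorers with $n$ units realize $\varphi$. We compare it with a purely Boolean quantity. Let $\operatorname{bool}(\varphi)$ be the least $n$ such that some network of the form (1), with $n$ units and at most $n+1$ parities of $z$ as inputs, is positive on $\varphi^{-1}(1)$ and negative on $\varphi^{-1}(0)$.

**Theorem 3.3 (Encoders are worth one layer of parities).**

*(a) $\operatorname{units}(\mathrm{AND}_k)=k-1$. The lower bound holds even if the $g_j$ read the document embedding directly and all weights are arbitrary functions of the query.*

*(b) Every rule satisfies $\operatorname{bool}(\varphi)\le\operatorname{units}(\varphi)\le3\operatorname{bool}(\varphi)+2$.*

*(c) As $k\to\infty$, all but a vanishing fraction of rules have $\operatorname{units}(\varphi)=\Omega(2^{k/3})$.*

### 3.4 The structure of low-rank matrices

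The three theorems are deduced in Appendix A from the following statement. Its matrices need not be related to the aspects in any way.

**Theorem 3.4 (Low-rank matrices see only parities).** *For all $k,D,m$ and $R\ge1$ there is a corpus with the following property. For any real query-by-document matrices $F_1,\dots,F_m$ of rank at most $D$, there are pairs $\pi_z$, one of each pattern $z$, such that*
$$
\operatorname{sgn}F_j(\pi_z)=\omega_j\chi_j(z)\quad\text{for all }j,z,
$$
*where $\omega_j\in\{-1,0,1\}$ and $\chi_j$ is a parity. Moreover, $\chi_i=\chi_j$ whenever $|F_i(\pi_{\mathbf 1})|$ and $|F_j(\pi_{\mathbf 1})|$ are nonzero and within a factor $R$ of each other.*

Appendix B derives this from a result about one aspect. Write $a\approx_\epsilon b$ if $a=e^\theta b$ for some $|\theta|\le\epsilon$. A *configuration* is a pair $(X,Y)$ of finite subsets of $\mathbb R^2$ with $t\neq0$ on $X\times Y$. An *$\epsilon$-copy* of it is a pair of maps $x\mapsto x'$, $y\mapsto y'$ such that $t(x',y')\approx_\epsilon\lambda\,t(x,y)$ on $X\times Y$ for some $\lambda>0$.

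**Theorem 3.5 (Low-rank matrices are somewhere monomial).** *For every $D$, configuration $(X,Y)$ and $\epsilon>0$, there is a configuration $(X^+,Y^+)$ with the following property. For every real matrix $F$ on $X^+\times Y^+$ of rank at most $D$, some $\epsilon$-copy of $(X,Y)$ inside $(X^+,Y^+)$ satisfies*
$$
F(x',y')\approx_\epsilon\omega\,a(x)\,b(y)\,t(x,y)^\kappa\quad\text{on }X\times Y, \tag{2}
$$
*with $\omega\in\{-1,0,1\}$, positive functions $a,b$, and an integer $0\le\kappa\le D$.*

The proof, in Appendix C, takes a limit of counterexamples of least rank. Their entries may span unboundedly many orders of magnitude, so the limit lies over a non-archimedean field. A maximum principle excludes this degeneration. Over the reals, the smoothing property of the Radon transform then gives a leading Taylor term $t^\kappa$.

## 4 Conclusion

When embeddings must have bounded size, the scorer is a resource of its own. On Boolean rules over bilinear tests, a dot product realizes only parities, sum-max realizes only disjunctions of parities, and separable LITE realizes every rule.

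## Limitations

We obtain no explicit bound on the hard corpora or on $c$ in Theorem 3.1. These corpora must contain near-ties: if all $|t_i|\ge\gamma$, the rational approximations of Beigel et al. (1995) let a DE of dimension polylogarithmic in $1/\gamma$ rank $\mathrm{AND}_2$. The theorems therefore do not predict the size of the gap on benchmarks. They concern representation, and say nothing about training. Theorem 3.3 does not cover layer normalization.

## A Proofs of Theorems 3.1–3.3

If $s$ ranks $\varphi$ on a corpus, choose thresholds $\theta(q)$ so that $s-\theta$ is positive on relevant pairs and negative on irrelevant ones. Any quantity that is affine in the document embedding, with coefficients depending on the query, forms a matrix of rank at most $D=PL_2+1$. Each lower bound applies Theorem 3.4 to a family of such matrices. The size of the family depends only on the architecture, so the corpus is fixed before the model is chosen.

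**Proof of Theorem 3.2.** *Necessity.* Apply Theorem 3.4 to all differences $S_{ij}-S_{ij'}$ and to
$$
F_J=\sum_iS_{i,J(i)}-\theta,\qquad J:[L_1]\to[L_2].
$$
Since $s-\theta=\max_JF_J$, we have $\varphi^{-1}(0)=\bigcap_J\{z:F_J(\pi_z)<0\}$. Each set in this intersection is empty, everything, or an affine hyperplane. The intersection is nonempty, so it is an affine subspace.

Fix an irrelevant pattern $z_0$ and a maximizer $J$ at $\pi_{z_0}$. Consider $F_J$ and the differences $S_{i,J(i)}-S_{ij}$ with $j\ne J(i)$. These $L_1(L_2-1)+1$ matrices keep their signs on an affine subspace through $z_0$ of at most that codimension. There $J$ remains a maximizer and $F_J<0$, so this subspace lies in $\varphi^{-1}(0)$.

*Sufficiency.* Let the codimension be $c$. Then there are signed products $M_1,\dots,M_c$ of distinct aspects such that a pair is relevant exactly when some $M_j>0$. Each $M_j$ has rank at most $3^k$. By giving each entry of $S$ its own block of coordinates, we can prescribe all entries as matrices of rank at most $3^k$, with $P=3^kL_1L_2$.

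Fill the first row of $S$ with up to $L_2$ of the $M_j$, repeating if necessary. In each other row, put up to $L_2-1$ of the remaining $M_j$, multiplied by a large $\lambda$, and fill the rest with zeros. On a finite corpus and for large $\lambda$, the score is positive exactly on relevant pairs. ∎

**Proof of Theorem 3.1.** The three irrelevant patterns of $\mathrm{AND}_2$ do not form an affine subspace, so the preceding proof gives (a).

For (b), take that corpus. Around its queries, and around its documents, choose disjoint neighborhoods of a common probability $\nu>0$. Make them small enough that patterns are unchanged and all $|t_i|\ge\gamma$, for some $\gamma>0$. Draw one uniform point from each neighborhood, independently.

Assign the embeddings of the drawn points to the original points. By (a), some drawn triple has $s^*(q,d)\ge\gamma$, $s^*(q,d')\le-\gamma$ and $s(q,d)\le s(q,d')$. In particular, some drawn pair has $|s-s^*|\ge\gamma$. Summing over pairs or triples and taking expectations gives the lower bounds $\gamma^2\nu^2$ and $\nu^3$. ∎

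**Proof of Theorem 3.3.** *(a)* Iterating $\min(a,b)=a-\sigma(a-b)$ gives the upper bound.

For the lower bound, let $\tau$ assign "on" or "off" to each unit. Let $F_{j,\tau}$ be the input to unit $j$ when the earlier ReLUs are replaced by the identity or by zero according to $\tau$. For $j=n+1$, use the output minus $\theta$. These matrices have rank at most $D$, also under the weaker assumptions in (a).

Apply Theorem 3.4, and let $\tau$ record which units have positive input at $\pi_{\mathbf 1}$. At least $2^{k-n-1}$ patterns $z$ make the parities of $F_{1,\tau},\dots,F_{n+1,\tau}$ all equal to one. For such $z$, induction on $j$ shows that the units are in state $\tau$ at $\pi_z$ and that $\pi_z$ is relevant. Only one pattern is relevant, so $n\ge k-1$.

*(b)* For the upper bound, let each input parity correspond to a similarity $M=\lambda\prod_{i\in I}t_i$, with $\lambda$ so large that $|M|\ge1$ on the corpus. The parity equals $\sigma(M+1)-\sigma(M-1)-1$, so it costs two units.

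For the lower bound, take a scorer with $n$ units and put $G=(g_1(S),\dots,g_n(S),g_{n+1}(S)-\theta)$. Then $s-\theta=N(G)$ for a network $N$ on $\mathbb R^{n+1}$ with $n$ units. Each $F_{j,\tau}$ is a linear form in $G$. Let $\Lambda$ be the set of these forms. As in (a), their signs at a point determine the sign of $N$ there.

We enlarge the family. For each $\Lambda_0\subseteq\Lambda$, each basis $b_1,\dots,b_r\in\Lambda$ of $\operatorname{span}\Lambda/\operatorname{span}\Lambda_0$, and each $\ell\in\Lambda$, expand $\ell\equiv\sum c_ib_i$ and add the forms $c_ib_i$. The size of the family is bounded in terms of $n$. Apply Theorem 3.4 with $R=4(n+1)$, and write $p_z=G(\pi_z)$.

Now let $\Lambda_0$ consist of the forms in $\Lambda$ that vanish at $p_{\mathbf 1}$, and hence at every $p_z$. Normalize the others as $\hat\ell=\ell/\ell(p_{\mathbf 1})$. Among them, choose a basis $\hat b_1,\dots,\hat b_r$ of the quotient with the largest absolute determinant. Cramer's rule and evaluation at $p_{\mathbf 1}$ give
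$$
\hat\ell\equiv\sum_i\gamma_i\hat b_i,\qquad|\gamma_i|\le1,\qquad\sum_i\gamma_i=1 .
$$
The form $c_ib_i$ takes the value $\gamma_i\ell(p_{\mathbf 1})$ at $p_{\mathbf 1}$. Hence $\chi_{b_i}=\chi_\ell$ whenever $|\gamma_i|\ge1/R$.

Choose vectors $w_i$ annihilated by $\Lambda_0$ with $\hat b_i(w_j)=\delta_{ij}$, and set $\tilde p_z=\sum_i\chi_{b_i}(z)w_i$. Then
$$
|\hat\ell(\tilde p_z)-\chi_\ell(z)|\le2(n+1)/R=1/2 .
$$
Every form in $\Lambda$ therefore has the same sign at $\tilde p_z$ and $p_z$. So $z\mapsto N(\tilde p_z)$ has the required signs, and it uses $n$ units and $r\le n+1$ parities.

*(c)* Once the input parities are fixed, the signs of a Boolean network with $n\ge1$ units are determined by at most $2^{k+n+1}$ polynomials of degree at most $n+1$ in its $O(n^2)$ weights. By Warren's bound, $m$ polynomials of degree at most $\delta$ in $W$ variables have at most $(O(m\delta))^W$ sign patterns. There are at most $2^{k(n+1)}$ choices of parities. Thus at most $2^{O(n^2(n+k))}$ of the $2^{2^k}$ rules have $\operatorname{bool}(\varphi)\le n$. Now apply (b). ∎

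## B Proof of Theorem 3.4

We say that $F$ is *monomial* on an $\epsilon$-copy if (2) holds. Theorem 3.5 extends to any fixed number of matrices on one common copy. Indeed, let $(X',Y')$ work for $m-1$ matrices with error $\delta=\epsilon/(D+2)$. Apply Theorem 3.5 to $(X',Y')$ with error $\delta$ to handle the last matrix. The composed copy has error $2\delta$, and the last matrix has error at most $(D+1)\delta$ on it.

Add to the given family the entrywise expressions $R^2F_i^2-F_j^2$. All ranks are at most $D'=2D^2$. Let $p_i$ be the $i$-th prime and $T=2R^4$. For aspect $i$, take the points $(1,1),(0,1)$ on the query side and $(-1-p_i,0),(0,0),(T-1,0)$ on the document side. This configuration $C_i$ has $t$-matrix
$$
\begin{pmatrix}-p_i&1&T\\ 1&1&1\end{pmatrix}.
$$
Choose $\epsilon$ with $e^{8\epsilon}<2$ and $|\alpha\log p_i-\beta\log p_j|>32\epsilon$ for all $i\ne j$ and all integer pairs $(\alpha,\beta)\ne0$ with $|\alpha|,|\beta|\le2D'$.

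**Choosing the copies.** Define $C_1^+,\dots,C_k^+$ in increasing order. The configuration $C_i^+$ is given by the simultaneous theorem for $C_i$. It must handle one matrix for each member of the family and each way of fixing a pair in $C_j^+$ for every $j<i$ and a pair in $C_j$ for every $j>i$.

The corpus is the product of the $C_i^+$. We place it inside the cube by applying $(x_1,x_2)\mapsto(hx_1,h^2x_2)$ on both sides, which multiplies $t$ by $h^2$.

Given the matrices, choose copies of $C_k,C_{k-1},\dots,C_1$ in this order. On the product of the copies, every matrix is monomial in each aspect when the other aspects are fixed.

**Signs are parities.** Let $F$ be in the family. Changing one aspect at a time shows that $F$ either vanishes on the whole product or vanishes nowhere on it. It also shows that $\operatorname{sgn}F$ is a function $g(z)$ of the pattern alone. Assume that $F$ vanishes nowhere.

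The *cross-ratio* of a $2\times2$ array is $F_{11}F_{22}/(F_{12}F_{21})$. It cancels the factors $\omega,a,b$ in (2). Fix $i\neq j$ and fix pairs in all other aspects. Use the first two columns of $C_i$ and $C_j$, and take the cross-ratio in aspect $j$ of the cross-ratios in aspect $i$.

The result is $\approx_{16\epsilon}(-p_i)^\alpha$, where $\alpha$ is an alternating sum of four exponents, so $|\alpha|\le2D'$. Taking the cross-ratios in the other order gives the same number, which is therefore also $\approx_{16\epsilon}(-p_j)^\beta$ with $|\beta|\le2D'$. By the choice of $\epsilon$, we have $\alpha=\beta=0$, so the number is positive. Its sign, as a function of $z_i,z_j$, is
$$
g(-,-)\,g(-,+)^3\,g(+,-)^3\,g(+,+)^9 .
$$
Hence the factor by which $g$ changes when $z_i$ is flipped does not depend on $z_j$. This holds for all $i\ne j$, so $g$ is a parity up to sign. Let $\pi_z$ be any pair of pattern $z$ in the product.

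**Comparable matrices.** Suppose $|F_i/F_j|\in[1/R,R]$ at $\pi_{\mathbf 1}$. The signs of the added matrices depend only on the pattern, so the same bound holds at every pair of pattern $\mathbf 1$ in the product.

Fix all aspects but one at pairs with $t>0$. Let $\kappa,\kappa'$ be the exponents of $F_i,F_j$ in the remaining aspect. The cross-ratio of $F_i/F_j$ on its last two columns lies in $[R^{-4},R^4]$ and is $\approx_{8\epsilon}T^{\kappa'-\kappa}$. Thus $\kappa=\kappa'$. An aspect occurs in the parity exactly when its exponent is odd, so $\chi_i=\chi_j$. ∎

## C Proof of Theorem 3.5

The passage to a valued field follows the spirit of Morgan and Shalen (1984). Lemma C.1 is related to automatic regularity for functional equations (Járai, 2005) and to rigidity of maps between balls (Forstnerič, 1989). We use the following standard facts.

- A meager subset of a product of Polish spaces has meager sections over a comeager set of points. A Borel map between Polish spaces is continuous on a comeager set. A Borel set with nonempty compact sections has a Borel selection (Kechris, 1995, §§8, 28).
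- The planar Radon transform maps compactly supported $H^s$ functions to $H^{s+1/2}_{\rm loc}$ (Natterer, 1986, §II.5).
- For $s\ge0$, a smooth function of a continuous $H^s_{\rm loc}$ map is in $H^s_{\rm loc}$ (Runst and Sickel, 1996, Ch. 5).

Call $x,y$ *incident* if $t(x,y)=0$. The sets $\ell_y=\{x:t(x,y)=0\}$ are exactly the nonvertical lines, and the roles of $x$ and $y$ are symmetric. For open $A$, let $A^*$ be the open set of points incident with some point of $A$. A *window* is a pair of open sets $(A,B)$ containing an incident pair.

If $(\xi,\eta)$ is incident, the maps
$$
x\mapsto\xi+(hx_1,\ h^2x_2-h\eta_1x_1),\qquad y\mapsto\eta+(hy_1,\ h^2y_2-h\xi_1y_1) \tag{3}
$$
multiply $t$ by $h^2$. So every window contains an exact copy of every configuration.

### C.1 A rigidity lemma

Let $\Bbbk$ be either $\mathbb R$ or a *valued field*. By the latter we mean a field with a nontrivial ultrametric absolute value whose nonzero values form a countable ordered group. We use the maximum norm on $\Bbbk^D$.

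A *subspace map* $U$ assigns a subspace of $\Bbbk^D$ to each point of its domain. It is *lower semicontinuous* (lsc) if every vector of $U(x)$ is a limit of vectors of $U(x')$ as $x'\to x$. Linear independence is an open condition. Hence an lsc map is continuous, with constant dimension, near any point where its dimension is largest. Two subspace maps are *orthogonal* if $U(x)\perp V(y)$ at all incident pairs in their domains.

**Lemma C.1.** *Let $(A,B)$ be a window. Let $U,V$ be orthogonal lsc subspace maps on comeager sets $G\subseteq A$ and $H\subseteq B$, and let $r\in\mathbb N$. On some subwindow there are continuous orthogonal maps $\hat U,\hat V$ of constant dimension that contain $U,V$ wherever those are defined. If $\Bbbk=\mathbb R$, they can be taken of class $C^r$. If $\Bbbk$ is valued, $\hat U$ can be taken constant.*

**Proof.** *Extension to open sets.* Call $y\in B\cap A^*$ *regular* if $G\cap\ell_y$ is dense in $A\cap\ell_y$. Pull back the meager set $A\setminus G$ by the open map $(y,s)\mapsto(s,-y_2-sy_1)$. Taking sections shows that regular points are comeager. The same argument, in the coordinates (slope, abscissa) centered at a point $x$, shows that for *every* $x$ they are dense among the points of $B\cap A^*$ incident with $x$.

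The map $W(y)=\sum_{x\in G\cap\ell_y}U(x)$ is therefore lsc on regular points. It is continuous on the regular points of some open $B_1\subseteq B\cap A^*$, and $V(y)\subseteq W(y)^\perp$ for regular $y\in H$.

Next, for $x\in A\cap B_1^*$, let $W'(x)$ be the sum of $W(y)^\perp$ over regular $y\in B_1$ incident with $x$. This map is lsc, so it is continuous on some open $A_1$. Put $\hat U=W'^\perp$ there. It contains $U$.

Finally, $W''(y)=\sum_{x\in A_1\cap\ell_y}\hat U(x)$ is lsc on $B_1\cap A_1^*$. Put $\hat V=W''^\perp$ on an open set where $W''$ has its largest dimension. It contains $V$ at regular points of $H$, and hence at all points of $H$ by taking limits.

*Maximality.* Among all such continuous pairs on subwindows, choose one with $\dim\hat U+\dim\hat V$ largest. Then every smaller window $(A',B')$ has a point $y\in B'\cap A'^*$ with
$$
\sum_{x\in A'\cap\ell_y}\hat U(x)=\hat V(y)^\perp . \tag{4}
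$$
Otherwise the last construction would enlarge $\hat V$. The symmetric statement also holds.

*The real case.* Suppose the orthogonal projector $\Pi_{\hat U}$ is in $H^s_{\rm loc}(A')$, which is true for $s=0$. Take $y_0$ satisfying (4). Choose $\psi\ge0$ in $C_c^\infty(A')$ that is positive at finitely many points of $\ell_{y_0}$ which already give the sum in (4). The matrix
$$
Q(y)=\int(\psi\,\Pi_{\hat U})(a,-y_2-ay_1)\,da
$$
is continuous and positive semidefinite. It is a Radon transform up to a smooth factor, so it lies in $H^{s+1/2}_{\rm loc}$.

Its kernel contains $\hat V(y)$, with equality at $y_0$ and hence nearby. By the spectral gap, $\Pi_{\hat V}$ is a smooth function of $Q$ near $y_0$, and so lies in $H^{s+1/2}_{\rm loc}$ there. Shrink $B'$, exchange the two sides and repeat. After finitely many rounds, Sobolev embedding gives class $C^r$.

*The valued case.* By the symmetric form of (4), there are a point $x_0$, points $y^1,\dots,y^c$ incident with it, and vectors $f_i\in\hat V(y^i)$ forming a basis of $\hat U(x_0)^\perp$. Change coordinates so that $f_i$ is the $i$-th coordinate functional. Near $x_0$, the space $\hat U(x)$ is a graph over the last $D-c$ coordinates. Let $w(x)\in\hat U(x)$ be the vector with arbitrary fixed values of those coordinates. It suffices to show that $w$ is constant near $x_0$.

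For $y$ near $y^i$, the space $\hat V(y)$ contains a vector $f$ with $\|f-f_i\|<1$. For each $i$, fix two distinct slopes close to that of $\ell_{y^i}$. No direction is perpendicular to both. Hence there is $\lambda<1$ such that, for every $x$ near $x_0$, one of the two lines through $x$ with these slopes contains a point $x'$ with $|x'-x_0|\le\lambda|x-x_0|$.

Suppose $\beta=\|w(x)-w(x_0)\|>0$, with the maximum attained in coordinate $i\le c$. Take $x'$ and $f$ as above for this $i$. If $\|w(x')-w(x_0)\|<\beta$, then $\Delta=w(x)-w(x')$ has $|\Delta_i|=\|\Delta\|=\beta$. This gives $|\langle f,\Delta\rangle|=\beta$, although $f$ annihilates both $w(x)$ and $w(x')$.

So $\|w(x')-w(x_0)\|\ge\beta$. Iterating yields points that converge to $x_0$ and satisfy this inequality, contradicting continuity. ∎

### C.2 A limiting counterexample

We induct on $D$, the case $D=0$ being trivial. Suppose the theorem holds for $D-1$ and fails for $D$, $(X,Y)$ and $\epsilon$.

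Let $(X^\circ,Y^\circ)$ be the configuration given for $D-1$, $(X,Y)$ and $\epsilon/2$. Enlarge it so that both sides have $m$ points. A *template* is a list of open discs $A_1,\dots,A_m,B_1,\dots,B_m$ such that every selection $x_i\in A_i$, $y_j\in B_j$ is an $\epsilon/2$-copy of $(X^\circ,Y^\circ)$. By (3), every window contains a template. Fix one template $(A_i^0),(B_j^0)$.

Exhaust $\mathcal X=\mathbb Q^2$ and $\mathcal Y=\mathbb Q\times(\sqrt2+\mathbb Q)$ by increasing finite sets $X_n,Y_n$. Each $(X_n,Y_n)$ is a configuration, so it carries a matrix
$$
F_n(x,y)=\langle u_n(x),v_n(y)\rangle,\qquad u_n(x),v_n(y)\in\mathbb R^D,
$$
that is monomial on no $\epsilon$-copy of $(X,Y)$. Positive rescaling of rows and columns preserves this property, so we make every nonzero vector a unit vector.

We also choose the coordinates. For large $n$, consider sets $Z_i\subseteq A_i^0\cap X_n$ of $mD$ points each. Let $\delta_n$ be the least absolute determinant of $D$ vectors $u_n(z)$ taken from a single $Z_i$. Choose the sets and the normalized factorization so that $\delta_n$ is at least half its supremum.

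Take a selection in $(X_n,Y_n)$ from any template, and vectors $e,f$ with $\langle e,f\rangle\ne0$. The matrix
$$
F_n-\langle u_n,f\rangle\langle e,v_n\rangle/\langle e,f\rangle
$$
has rank less than $D$. It cannot be $\approx_{\epsilon/2}F_n$ on the whole selection, since the induction hypothesis would then give a monomial $\epsilon$-copy for $F_n$. So, with $c_0=1-\exp(-\epsilon/2)$,
$$
c_0\,|F_n(x_i,y_j)\langle e,f\rangle|<|\langle u_n(x_i),f\rangle\langle e,v_n(y_j)\rangle|\quad\text{for some }i,j. \tag{5}
$$

Pass to a nonprincipal ultrapower of $\mathbb R$. We obtain $u,v,F$ on $\mathcal X,\mathcal Y$, together with $\delta$ and the vectors attached to the $Z_i$. Let $K$ be a countable real closed subfield containing all their coordinates. By Łoś's theorem, (5) holds over $K$, including for selections from the $Z_i$. The near-optimality of $\delta$ also persists.

Write $[a]$ for the order of magnitude of $a\in K$. Thus $[a]\le[b]$ means $|a|\le N|b|$ for some integer $N$. This is an ultrametric absolute value, and its nonzero values form a divisible group $\Gamma$. For a vector, let $[w]=\max_i[w_i]$.

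A set is *large* if it is somewhere dense. A property holds *generically* if it fails only on a nowhere dense set. Sets $S\subseteq\mathcal X$ and $T\subseteq\mathcal Y$ are *linked* if the interiors of their closures form a window. Lemmas C.2 and C.3 also hold with the two sides exchanged.

**Lemma C.2.** *If $S,T$ are linked and $\langle e,f\rangle\neq0$, there are $x\in S$ and a large $T'\subseteq T$ such that*
$$
[F(x,y)]\,[\langle e,f\rangle]\le[\langle u(x),f\rangle]\,[\langle e,v(y)\rangle]\ne0\quad\text{for }y\in T'.
$$

**Proof.** Take a template in the window and fix $x_i\in S\cap A_i$. If the displayed condition held only on a nowhere dense subset of $T$ for each $x_i$, we could choose $y_j\in T\cap B_j$ outside all these subsets. This contradicts (5). ∎

In particular, $u$ and $v$ vanish only on nowhere dense sets, which we delete from $\mathcal X$ and $\mathcal Y$. If $[f]=1$, we can take a standard basis vector as $e$. The conclusion then gives
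$$
[F(x,y)]\le[\langle u(x),f\rangle]\neq0\quad\text{for }y\in T'. \tag{6}
$$

### C.3 Flat sets

Call $S\subseteq\mathcal X$ *$\rho$-flat* if $[\langle u,f\rangle]\le\rho$ on $S$ for some $f$ with $[f]=1$, and likewise for subsets of $\mathcal Y$. Let $\mathcal E\subseteq\Gamma$ be the set of $\rho$ for which a large $\rho$-flat set exists on either side. It contains $1$ and is closed upwards.

**Lemma C.3.**

1. *If $\rho\in\mathcal E$, every large set contains a large $\rho$-flat set.*
2. *If $S$ is large and $[f]=1$, then $[\langle u(x),f\rangle]\in\mathcal E$ for some $x\in S$.*
3. *Let $\rho\in\mathcal E$ and $\rho_1,\rho_2\in\Gamma$. If $[\langle u,f\rangle]\le\rho_1$ on a large set $S_1$ and $[\langle u,f\rangle]\ge\rho_2$ on a large set $S_2$, then $\rho\rho_1/\rho_2\in\mathcal E$.*

**Proof.** Part 2 follows from (6), since $u(x)$ witnesses the flatness of $T'$. By (6) again, any set linked to a $\rho$-flat set has a large $\rho$-flat subset.

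For large $S_1,S_2\subseteq\mathcal X$, let $T$ consist of the $y\in\mathcal Y$ whose line meets the interiors of both closures. Then $T$ is large, and each of its large subsets is linked to both $S_1$ and $S_2$. So flatness passes from $S_1$ through $T$ to a large subset of $S_2$. It then passes to any large $T_0\subseteq\mathcal Y$, by taking $S_2=\mathcal X\cap(\operatorname{int}\overline{T_0})^*$. This proves part 1.

For part 3, shrink $S_2$ so that it is $\rho$-flat, and form $T$ as above. By (6), there are $x_*\in S_2$ and a large $T'\subseteq T$ on which $[F(x_*,y)]\le\rho$. Apply Lemma C.2 from $T'$ to $S_1$, with $e=u(x_*)$ and the given $f$. It yields $y_*\in T'$ such that $[F(x,y_*)]\rho_2\le\rho_1\rho$ on a large subset of $S_1$. Since $[v(y_*)]=1$, that subset is $\rho\rho_1/\rho_2$-flat. ∎

**Lemma C.4.** *$\mathcal E$ is closed under multiplication.*

**Proof.** Otherwise there is $\rho<1$ in $\mathcal E$ with $\alpha=\sup\{a\in\mathbb Q:\rho^a\in\mathcal E\}<\infty$. In particular $D\ge2$. For rationals $a$ and $\tau>0$, we claim that
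$$
[\langle u,f\rangle]\le\rho^a\text{ on a large set}\ \Longrightarrow\ [\langle u,f\rangle]\le\rho^{a-\tau}\text{ generically}, \tag{7}
$$
and likewise for $v$. If this failed, Lemma C.3(3) applied to $\rho^b\in\mathcal E$ with $b>\alpha-\tau$ would give $\rho^{b+\tau}\in\mathcal E$.

*An upper bound on $\delta$.* By Lemma C.3(1) and (7), there is $e$ with $[e]=1$ and $[\langle e,v\rangle]\le\rho^{1/2}$ generically. Choose points $y_j\in B_j^0$ satisfying this bound. By (5), there is an $i$ such that every $z\in Z_i$ has $[F(z,y_j)]\le\rho^{1/2}$ for some $j$. Then $D$ points of $Z_i$ share the same $j$, and so $[\delta]\le\rho^{1/2}$.

*A selection principle.* Let $w:\mathcal X\to K^D$ have $[w]=1$, and suppose no large set is $\gamma$-flat for $w$. Then we can pick any finite number of distinct points from prescribed large sets so that any $j\le D$ of their vectors have $[w_1\wedge\dots\wedge w_j]\ge\gamma^j$. Indeed, for $j<D$, some coordinate of $w_1\wedge\dots\wedge w_j\wedge w$ is a functional of $w$ of norm $[w_1\wedge\dots\wedge w_j]$. Each new point therefore has to avoid only finitely many nowhere dense sets.

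*Better coordinates.* Let $\mu$ be the supremum of the rationals $a$ for which some $g\in SL_D(K)$ has $[gu]\le\rho^a$ generically. For rational $b>\alpha$, the selection principle gives $D$ points in this generic set whose determinant has magnitude at least $\rho^{bD}$. Its magnitude is also at most $\rho^{aD}$. Hence $0\le\mu\le\alpha$.

Put $\tau=1/(4D(D+1))$, and take $g$ and $a>\mu-\tau$ as in the definition of $\mu$. Suppose a large set is $\rho^{(D+1)\tau}$-flat for the normalized vectors $gu$, with witness $f$. By (7), $[\langle gu,f\rangle]\le\rho^{a+D\tau}$ generically.

Complete $f$, as first row, to a matrix of determinant one whose entries have magnitude at most $1$. Take $r\in K$ with $[r]=\rho^\tau$. Multiply the first row by $r^{1-D}$ and the others by $r$. Composing with $g$ gives $g'\in SL_D(K)$ with $[g'u]\le\rho^{a+\tau}$ generically, contrary to the definition of $\mu$.

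So the selection principle applies to the normalized $gu$ with $\gamma=\rho^{(D+1)\tau}$. It gives new sets $Z_i$ whose determinants all have magnitude at least $\rho^{1/4}>\rho^{1/2}$. This contradicts the near-optimality of $\delta$. ∎

By Lemma C.4, $\mathcal O=\{0\}\cup\{a:[a]^{-1}\in\mathcal E\}$ is a valuation ring. Its maximal ideal is $I=\{a:[a]\notin\mathcal E\}$. There are two cases.

- If $\mathcal E$ has no element below $1$, the standard part embeds $\mathcal O/I$ in $\Bbbk:=\mathbb R$.
- Otherwise $[\cdot]$ makes $\mathcal O/I$ a valued field whose value group is contained in $\mathcal E$. We let $\Bbbk$ be its completion.

In both cases, $u$ and $v$ reduce to unit vectors $\bar u,\bar v\in\Bbbk^D$. From now on, $|\cdot|$ is the absolute value of $\Bbbk$ and $\rho$ ranges over its nonzero values.

**Lemma C.5.** *Let $f\in\Bbbk^D$ be a unit vector.*

1. *If a selection from a template has $|\langle\bar u(x_i),f\rangle|\le\rho$ for all $i$, then $|\langle\bar u(x_i),\bar v(y_j)\rangle|\le C\rho$ for some $i,j$. Here $C=4/c_0$ in the real case and $C=1$ in the valued case.*
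2. *For every nonempty open $A$, there is $\rho$ such that $\{x:|\langle\bar u(x),f\rangle|\le\rho\}$ is not dense in $A$.*

**Proof.** For part 1, approximate $f$ over $\mathcal O/I$, lift it to $K^D$, and apply (5) with a standard basis vector $e$.

For part 2, note that no large set is mapped into a hyperplane by $\bar v$. Such a hyperplane could be taken over $\mathcal O/I$, and lifting its normal would contradict Lemma C.3(2).

Take a template with all $A_i\subseteq A$. In each $B_j$, choose $mD$ points such that any $D$ of their vectors $\bar v$ are independent. For small $\rho$, a unit vector has inner product of size at most $C\rho$ with at most $D-1$ of these vectors in each $B_j$. Thus for any $x_1,\dots,x_m$ we can choose $y_1,\dots,y_m$ with all $|\langle\bar u(x_i),\bar v(y_j)\rangle|>C\rho$. By part 1, the set in part 2 misses some $A_i$. ∎

### C.4 The valued case is impossible

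Suppose $\Bbbk$ is valued. By Gaussian elimination with largest pivots, every subspace of $\Bbbk^D$ is carried to a coordinate subspace by a linear isometry. Consequently, a nonzero functional $g$ on a subspace satisfies
$$
|g(w)|=\|g\|\operatorname{dist}(w,\ker g). \tag{8}
$$

Call a large set *$p$-thin* if each of its large subsets contains, for every $\rho$, a large subset whose vectors lie within $\rho$ of some $p$-dimensional subspace. By Lemma C.3(1), every large set is $(D-1)$-thin. No large set is $0$-thin.

Take the least $p$ for which some large subset of $\mathcal X$ is $p$-thin. That subset is not $(p-1)$-thin. So there are a $p$-thin set $S$ and $\rho_0<1$ such that no large subset of $S$ lies within $\rho_0$ of a $(p-1)$-dimensional subspace. Put $A=\operatorname{int}\overline S$.

Repeat this inside $\mathcal Y\cap A^*$ to obtain $p'$, $T$ and $B=\operatorname{int}\overline T$, decreasing $\rho_0$ if needed. Then $(A,B)$ is a window.

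**Limit subspaces.** Choose a decreasing sequence $\rho_n\to0$ with $\rho_1<\rho_0^D$. We construct successively refining families of disjoint open sets, each family having dense union in $A$. A set $O$ in the $n$-th family carries a dense subset $S_O\subseteq S\cap O$ that lies within $\rho_n$ of a $p$-dimensional subspace $W_O$. We require $S_O$ to be contained in the subset carried by its parent. Thinness ensures that a maximal disjoint family of such sets has dense union.

Each $S_O$ contains $p$ points whose vectors have a wedge product of norm at least $\rho_0^p$. To find them, choose each vector at distance more than $\rho_0$ from the span of the previous ones. These vectors lie close to both $W_O$ and the parent's subspace. By Cramer's rule, a subspace at level $n$ and its child are therefore within $\rho_n/\rho_0^p$ of each other, measured on unit vectors.

By completeness, the subspaces converge uniformly to a continuous map $U$ on a comeager set $G\subseteq A$. It has the following property:

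> (†) For every $\xi\in G$ and every $\rho$, the points $x\in S$ with $\operatorname{dist}(\bar u(x),U(\xi))\le\rho$ are dense in a neighborhood of $\xi$.

Construct $V$ on a comeager set $H\subseteq B$ in the same way.

**Orthogonality.** Suppose $\xi\in G$ and $\eta\in H$ are incident, and some unit vector $b\in V(\eta)$ defines a functional of norm $\gamma>0$ on $U(\xi)$. Fix $\rho<\gamma\rho_0^2$, and take a template inside the neighborhoods given by (†).

Choose $x_i\in S\cap A_i$ with $\bar u(x_i)$ within $\rho$ of $U(\xi)$ and farther than $\rho_0$ from $U(\xi)\cap b^\perp$. By (8), $|\langle\bar u(x_i),b\rangle|>\gamma\rho_0$. So each $\bar u(x_i)$ defines a functional of norm greater than $\gamma\rho_0$ on $V(\eta)$.

Choose $y_j\in T\cap B_j$ with $\bar v(y_j)$ within $\rho$ of $V(\eta)$ and farther than $\rho_0$ from the kernels of these $m$ functionals. Then
$$
|\langle\bar u(x_i),\bar v(y_j)\rangle|>\gamma\rho_0^2>\rho\quad\text{for all }i,j .
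$$
Since $p<D$, this contradicts Lemma C.5(1) for a unit vector $f\perp U(\xi)$.

Thus $U$ and $V$ are orthogonal. Since $V\ne0$, Lemma C.1 places $U(\xi)$ in one fixed hyperplane for all $\xi\in G$ in some open set. Together with (†), this contradicts Lemma C.5(2).

### C.5 The real case

We now know that $\Bbbk=\mathbb R$. The closure of the graph of $\bar u$ has a nonempty compact section over every point of $\mathbb R^2$. Choose a Borel selection $a$, continuous on a comeager set $G$. Choose $b$ and $H$ in the same way for $\bar v$. Both selections consist of unit vectors. By Lemma C.5(2), $a$ maps no somewhere dense set into a hyperplane.

**Lemma C.6.** *There are an incident pair $(\xi,\eta)\in G\times H$, an integer $0\le\kappa<D$ and $c\neq0$ such that*
$$
\langle a(x),b(y)\rangle=(c+o(1))\,t(x,y)^\kappa\quad\text{as }(x,y)\to(\xi,\eta)\text{ in }G\times H .
$$

**Proof.** Consider a window $(A,B)$ with matrix functions $U:A\to\mathbb R^{D\times p}$ and $V:B\to\mathbb R^{D\times p'}$. We require them to have full column rank and class $C^{D(p+p')}$, with ranges containing $a$ on $G\cap A$ and $b$ on $H\cap B$. Identity matrices qualify. Choose such data with $p+p'$ least.

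Write $a=U\alpha$, where $\alpha$ is continuous on $G\cap A$. Let $\partial=\partial/\partial x_2$ and $M_j(x,y)=(\partial^jU(x))^\top V(y)$.

*Some $M_j$ with $j<D$ is nonzero at an incident pair.* Choose a disc $A'\subseteq A\cap B^*$ on which each of the matrices $N_j=(U,\partial U,\dots,\partial^jU)$, $j\le D$, has constant rank. The ranks lie between $1$ and $D$, so $N_j$ and $N_{j+1}$ have equal rank for some $j<D$. Then $\partial N_j=N_j\Theta$ for a continuous matrix $\Theta$.

Take $\eta\in H\cap B$ whose line meets $A'$. If the claim failed, $b(\eta)^\top N_j$ would vanish on $A'\cap\ell_\eta$. By uniqueness for linear ODEs, it would vanish on all vertical chords of $A'$ that meet this line. So $a$ would map a somewhere dense set into $b(\eta)^\perp$, which is impossible.

*The leading term.* Let $\kappa$ be the least such $j$. Shrink the window so that $M_\kappa\ne0$ throughout. The point $x-(0,t(x,y))$ lies on $\ell_y$. Taylor's formula in $x_2$ therefore gives the stated expansion at every incident pair $(\xi,\eta)\in G\times H$ of the window, with
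$$
c=\langle\partial^\kappa U(\xi)\alpha(\xi),\,b(\eta)\rangle/\kappa!\,.
$$

Suppose that $c=0$ at all such pairs. Apply Lemma C.1, with $r=D(p+p')$, to the lsc maps spanned by $(\partial^\kappa U)\alpha$ and by $b$. Trim the resulting window so that every point on either side is incident with a point on the other.

The matrix $(\mathrm{Id}-\Pi_{\hat U})\partial^\kappa U$ has class $C^{D(p+p'-1)}$ and annihilates $\alpha$. Suppose it is nonzero somewhere. On a small open set where its rank is largest, its kernel has a basis of the same class with fewer than $p$ elements. Multiplying $U$ by this basis contradicts minimality. So the matrix vanishes identically.

The same argument gives $(\mathrm{Id}-\Pi_{\hat V})V=0$. Orthogonality of $\hat U$ and $\hat V$ now forces $M_\kappa=0$ at incident pairs, a contradiction. ∎

**Completing the proof of Theorem 3.5.** Place $(X,Y)$ near the pair from Lemma C.6, using (3) with small $h$. Move its points slightly into $G$ and $H$. Then move them slightly again, to points of $\mathcal X$ and $\mathcal Y$ at which $\bar u,\bar v$ are close to the selected values of $a,b$. This gives an $\epsilon$-copy with
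$$
\langle\bar u(x'),\bar v(y')\rangle\approx_{\epsilon/2}c\,h^{2\kappa}\,t(x,y)^\kappa\quad\text{on }X\times Y .
$$
The left sides are nonzero, and they are the ultralimits of $F_n(x',y')$. Hence some $F_n$ is monomial on this copy, contrary to its choice. ∎
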